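# Rate-Distortion-Based Physical Layer Secrecy against Eavesdroppers with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Soljanin, Cuff, Poor and Guan showed that a wiretap channel with positive secrecy capacity can force maximum distortion on an eavesdropper at every reliable rate, provided that she does not see the past of the source. We determine how far this guarantee extends when she sees the past but has limited memory for it. Her channel output is stored free of charge. For finite i.i.d. sources and discrete memoryless broadcast channels there is a sharp threshold at the largest equivocation rate compatible with the transmission rate. Below it, maximum distortion remains achievable. Above it, the memory limit is useless for every code. The threshold is evaluated for a known, fixed multimode fiber with an identity covariance constraint.

The transition is then resolved for source codes with $N$ perfectly protected confidential messages and an eavesdropper with $w$ states, where $w$ grows subexponentially in the blocklength. Apart from a trivial case, maximum distortion is achievable if and only if $N/(w\log w)\to\infty$. For the i.i.d. random code with $w\log w/N\to c\in(0,\infty)$, the expected distortion tends to Shannon's distortion-rate function at rate $(|\mathcal S|-1)c$.

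## I. Introduction

When secrecy is measured by distortion, its price depends on what the eavesdropper, Eve, knows about the source. Song et al. [1] study two extremes. If Eve has only her channel output, any positive secrecy capacity keeps her distortion at the level of a blind guess, with no loss of rate [1, Theorem 1]. The source code behind this result needs only a growing number of confidential messages, however slow the growth [2]. If Eve also knows all earlier source symbols when she estimates the current one, rate and distortion must be traded against each other [1, Theorem 5], [3].

This paper connects the two extremes through Eve's memory. She watches the source as it is disclosed, but carries only one of $w$ states from each symbol to the next. The two models of [1] are $w=1$ and $w=\infty$. We obtain three results.

1. **A threshold for the wiretap channel.** Theorem 1 of [1] remains true when Eve has any number of memory bits per channel use below an explicit equivocation rate. Above that rate she matches an eavesdropper with unlimited memory, whatever the code. No intermediate distortion levels occur on either side.

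2. **The required size of the confidential message.** Suppose this message is perfectly protected, the rest is public, and $w$ grows subexponentially. Unless a blind guess is as good as knowing the source, maximum distortion is achievable exactly when the number of confidential bits exceeds $\log w+\log\log w$ by an amount tending to infinity. A secret slightly too long for Eve to store is therefore not enough. The lower bound rests on a predictor with $O(N/\log N)$ states for an arbitrary set of $N$ strings.

3. **The shape of the transition.** For the i.i.d. random source code in the same regime, we find Eve's exact limiting distortion, averaged over the codebook, when $N$ is proportional to $w\log w$.

Section II defines the models. Section III contains the general results and their relation to earlier work. Section IV treats multimode fiber (MMF), Section V gives numerical values, and Section VI lists what remains open. The longer proofs are in the appendices.

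## II. System Model

Logarithms are to base 2, and $h$ is the binary entropy function. The source $S^k$ is i.i.d. with law $P_S$, which has full support on an alphabet $\mathcal S$ of size $a\ge2$. Its smallest letter probability is $p_{\min}$, and $P(v)$ denotes the probability of a finite word $v$. Eve's alphabet $\mathcal T$ is finite. The distortion $d:\mathcal S\times\mathcal T\to[0,1]$ is averaged over the letters of a sequence. Let
$$D_S(\rho)=\min_{P_{T|S}:\,I(S;T)\le\rho}\mathbb E\,d(S,T),\qquad \Delta=\min_t\mathbb E\,d(S,t),\qquad D_{\min}=\mathbb E\min_t d(S,t).$$
The function $D_S$ is continuous, convex and nonincreasing, with $D_S(0)=\Delta$.

### A. Source-Channel Coding Model with Limited Memory

Alice maps $S^k$, possibly at random, to the input $X^n$ of a memoryless channel $P_{YZ|X}$. Bob forms $\hat S^k$ from $Y^n$. A sequence of codes is *reliable at rate $R$* if $k/n\to R$ and $\mathbb P[\hat S^k\ne S^k]\to0$.

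**Definition 1.** A *$w$-state estimator* has states $\sigma_j\in[1:w]$, a fixed initial state $\sigma_1$, and rules
$$t_j=g_j(\sigma_j),\qquad \sigma_{j+1}=f_j(\sigma_j,s_j).$$
The set of maps $\pi:s^k\mapsto t^k$ obtained in this way is $\Pi_{k,w}$. Eve's distortion against a given code is
$$D_w=\mathbb E\Big[\min_{\pi\in\Pi_{k,w}}\mathbb E\big[d(S^k,\pi(S^k))\,\big|\,Z^n\big]\Big].$$

Eve thus chooses her estimator after seeing $Z^n$. She is not charged for the codebook, for $Z^n$, for a clock or for computation. Randomization does not help her, since her random choices can be fixed in the rules $f_j,g_j$. We write $D_\infty$ for her distortion with no limit on the states.

### B. Source Coding Model

As in [1, Section III-B], a source code maps $S^k$ to a non-confidential message $M_p$ and a confidential message $M_s\in[1:N]$. The encoder may be stochastic. The code sequence is reliable if $S^k$ can be recovered from $(M_p,M_s)$ with vanishing error probability. Here $M_s$ is perfectly protected, and $D_w$ is defined with $M_p$ in place of $Z^n$. A cipher with $N$ keys is a special case, with the key as $M_s$.

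### C. MMF Channel Model

We use the $M$-mode channel of [1],
$$Y=\sqrt{\mathrm{SNR}}\,\Psi X+\xi,\qquad Z=\sqrt{\mathrm{SNR}^e}\sqrt\Phi\,\Psi^eX+\xi^e.$$
The matrices $\Psi,\Psi^e$ are unitary, $\Phi=\mathrm{diag}(\bar\phi_1,\dots,\bar\phi_M)$ is positive, and $\xi,\xi^e$ are standard complex Gaussian vectors. The matrices are fixed and known to all parties. Every transmitted sequence satisfies
$$\frac1n\sum_{i=1}^nX_iX_i^\dagger\preceq I.\tag{1}$$

## III. Theoretical Bounds

The channel alphabets in this section are finite. Let $R_0=\max_X I(X;Y)/H(S)$, and for $0\le R\le R_0$ define
$$R_e(R)=\sup\big\{I(W;Y|V)-I(W;Z|V):\ V-W-X-YZ,\ \ I(W;Y)\ge RH(S)\big\}.$$
This is the equivocation expression of Csiszár and Körner [4]. Time sharing shows that it is concave, hence continuous on $(0,R_0)$.

We first place the results among earlier ones. Noisy and delayed disclosure are treated in [5], with unlimited memory. In the henchman problem [6], [7], Eve receives one rate-limited description from a helper who knows the whole source. A memory differs in that it depends only on the past and is rewritten $k$ times. Maurer's bounded storage model [8] limits what Eve retains of a public signal, whereas our Eve retains all of $Z^n$. Finite-state eavesdroppers appear in Ziv's model of perfect secrecy for individual sequences, developed by Merhav [9], where the machine tests candidate plaintexts.

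Several tools are borrowed. The achievability proof uses the counting argument behind sparse pseudorandom sets [10]. The quantity $(a-1)w\log w$ is known as the asymptotic VC dimension of $w$-state automata [11]. Rate-distortion functions were connected to the complexity of approximating Boolean functions by Pippenger [12]. The attacks use plurality voting as in the halving algorithm [13], and Tunstall trees [14]. To our knowledge, the theorems below and the constructions in Appendices A and C are new.

**Theorem 1.** *Let $0<R<R_0$, $\mu\ge0$ and $w=\lfloor2^{n\mu}\rfloor$.*

*(a) If $\mu<R_e(R)$, some code sequence is reliable at rate $R$ and has $D_w\to\Delta$. The same holds with $\Pi_{k,w}$ replaced by any prescribed family $\Pi$ of strictly causal estimators with $\log|\Pi|\le2^{n\mu+o(n)}$.*

*(b) If $\mu>R_e(R)$, every code sequence that is reliable at rate $R$ has $D_w-D_\infty\to0$.*

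**Remark.** The value $R_e(0)$ is the secrecy capacity, and concavity gives $R_e(R)\ge(1-R/R_0)R_e(0)$. The achievability part of [1, Theorem 1] is therefore the case $\mu=0$ of (a).

The second sentence of (a) covers an Eve who may reread the entire past as often as she likes, with $n\mu$ bits of workspace. For each $z^n$ and $j$, her computation is a branching program with $2^{n\mu+o(n)}$ nodes. The family of all $k$-tuples of such programs satisfies the size condition.

### A. Converse of Theorem 1

We show that Eve can form a list of fewer than $w$ sequences that contains $S^k$ with probability tending to one. Her state then records the prefix seen so far, as long as it is a prefix of a list member, and she applies the optimal unrestricted estimator. One further state handles failure. This proves (b).

Fix $R_e(R)<\rho<\mu$, and let
$$\mathcal L(z^n)=\{s^k:P(s^k|z^n)\ge2^{-n\rho}\},\qquad \mathcal A=\big\{(s^k,x^n):\mathbb P[s^k\in\mathcal L(Z^n)\mid X^n=x^n]\le1/n\big\}.$$

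Suppose that $\mathbb P[\mathcal A]\ge\alpha>0$ along a subsequence. Let primes denote quantities conditioned on $\mathcal A$. This conditioning leaves the channel unchanged, and Bob's error probability still vanishes. Since $P'\le P/\alpha$,
$$H'(S^k)\ge\mathbb E'[-\log P(S^k)]+\log\alpha\ge kH(S)-o(k),$$
and
$$H'(S^k|Z^n)\ge\mathbb E'[-\log P(S^k|Z^n)]+D(P'_{Z^n}\|P_{Z^n})+\log\alpha\ge n\rho-o(n).\tag{2}$$

The single-letterization in [4] holds for any law of $(S^k,X^n)$. With $J$ uniform on $[1:n]$, $V=(J,Y^{J-1},Z_{J+1}^n)$ and $W=(S^k,V)$, it gives
$$I'(S^k;Y^n)\le nI(W;Y),\qquad I'(S^k;Y^n)-I'(S^k;Z^n)=n\big[I(W;Y|V)-I(W;Z|V)\big].$$
Together with Fano's inequality, these relations imply $\rho\le R_e(R-o(1))+o(1)$, a contradiction. Hence $\mathbb P[\mathcal A]\to0$.

Eve's list is the union of the sets $\mathcal L(\tilde z^n)$ over all $\tilde z^n$ within Hamming distance $n^{2/3}$ of her observation. Its size is at most $2^{n\rho+o(n)}<w$. The blowing-up lemma [15] states that, uniformly over product measures, a set of probability at least $1/n$ has an $n^{2/3}$-neighborhood of probability $1-o(1)$. So for $(s^k,x^n)\notin\mathcal A$, the list contains $s^k$ with probability $1-o(1)$. ∎

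### B. Counting Estimators and Encoding the Source

**Lemma 1.** $\log|\Pi_{k,w}|\le kw\big[(a-1)\log w+\log(2e|\mathcal T|)\big]$.

*Proof.* Delete unreachable states, leaving $w_j\le w$ states at time $j$, with $w_1=1$. Different relabelings of the remaining states give different transition tables. For given $(w_j)$, the number of tables up to relabeling is therefore at most
$$\prod_{j=1}^{k-1}\frac{w^{aw_j}}{w_{j+1}!}\le\prod_{j=1}^{k-1}e^w\,w^{aw_j-w_{j+1}}\le e^{wk}w^{(a-1)wk}.$$
Here we used $w^m/m!\le e^w$ and $w_1\le w_k$. There are at most $2^{wk}$ choices of $(w_j)$ and $|\mathcal T|^{wk}$ choices of outputs. ∎

The *i.i.d. code* on an index set $\mathcal U$ draws independent words $s^k(u)\sim P_S^k$ for $u\in\mathcal U$. The encoder picks $U$ uniformly among the indices whose word equals $S^k$, and arbitrarily if there is none. This is the lossless case of the likelihood encoder of [5]. Under the *ideal law*, $U$ is uniform and $S^k=s^k(U)$.

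**Lemma 2.** *If $|\mathcal U|\ge2^{k(H(S)+\delta)}$ for a fixed $\delta>0$, the expected total variation distance between the true and ideal laws of $(S^k,U)$ tends to zero.*

*Proof.* Both laws use the same kernel from $S^k$ to $U$. It thus suffices to compare $P_S^k$ with the empirical law $Q$ of the codebook. We have
$$\mathbb E|Q(s^k)-P(s^k)|\le\min\big\{2P(s^k),\sqrt{P(s^k)/|\mathcal U|}\big\}.$$
Sum the second bound over a typical set of size at most $2^{k(H(S)+\delta/2)}$, using Cauchy–Schwarz, and the first over its complement. ∎

### C. Achievability of Theorem 1

By Lemma 1, it suffices to treat a general family $\Pi$. We may add the constant estimators to it.

By continuity of $R_e$, choose $(V,W,X)$, $\delta>0$ and rates $r_0,r_1$ such that $r_1<I(W;Y|V)$, either $r_0<I(V;Y)$ or $r_0=0$, and
$$r_0+r_1>RH(S),\qquad \rho:=r_1-I(W;Z|V)-2\delta>\mu.$$
Draw a superposition codebook $V^n(u_0)$, $W^n(u_0,u_1)$ with these rates, and generate $X^n$ through $P_{X|W}$. A uniform index $U=(U_0,U_1)$ is decoded by Bob with vanishing average error probability. Eve's posterior, even when she is given $U_0$, is
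$$P(U|Z^n,U_0)=2^{-nr_1}\cdot\frac{P^n_{Z|W}(Z^n|W^n(U))}{P^n_{Z|V}(Z^n|V^n(U_0))}\cdot\frac{P^n_{Z|V}(Z^n|V^n(U_0))}{P(Z^n|U_0)}.$$
By the law of large numbers, the first ratio is at most $2^{n(I(W;Z|V)+\delta)}$ with probability tending to one. The second has mean at most one, so it exceeds $2^{n\delta}$ with vanishing probability. We can therefore fix a reliable channel codebook for which
$$\mathbb P\big[P(U|Z^n,U_0)>2^{-n\rho}\big]\to0.\tag{3}$$

Now draw an i.i.d. source code on the same index set, and work under the ideal law. For fixed $(z^n,u_0)$, set $q_u=P(u|z^n,u_0)$ if this value is at most $2^{-n\rho}$, and $q_u=0$ otherwise. These weights do not depend on the source codebook, and $\sum_uq_u^2\le2^{-n\rho}$.

For each $\pi\in\Pi$, the variables $d(s^k(u),\pi(s^k(u)))$ are independent and lie in $[0,1]$. Their means are at least $\Delta$, because $\pi$ is strictly causal. Hoeffding's lemma and the sub-Gaussian maximal inequality give
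$$\mathbb E\min_{\pi\in\Pi}\sum_uq_u\,d\big(s^k(u),\pi(s^k(u))\big)\ge\Delta\sum_uq_u-\sqrt{\tfrac12\,2^{-n\rho}\ln|\Pi|}.$$
The last term vanishes because $\rho>\mu$. Averaging over $(z^n,u_0)$ and using (3), we find that Eve's expected distortion is at least $\Delta-o(1)$.

Lemma 2 transfers this bound, and Bob's reliability, to the true law. Under that law Eve's distortion is at most $\Delta$ for every codebook. Markov's inequality then gives source codebooks for which both Bob's error probability and Eve's gap to $\Delta$ vanish. ∎

### D. Source Coding and the Size of the Confidential Message

Theorem 1 locates the transition to within $o(n)$ bits. In the model of Section II-B, it can be located to within a bounded number of bits. Below, $N$ and $w$ are functions of $k$.

**Theorem 2.** *Suppose that $\Delta>D_{\min}$, $w\to\infty$ and $\log w=o(k)$. A reliable sequence of source codes with $D_w\to\Delta$ exists if and only if*
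$$\frac N{w\log w}\to\infty.$$
*Any non-confidential rate above $H(S)$ then suffices. If instead $N/(w\log w)\to0$, every reliable sequence has $D_w\to D_{\min}$.*

Given $M_p$, the decoder has at most $N$ possible outputs, so $N$ states clearly suffice for Eve. The next theorem saves a factor of $\log N$, whatever the structure of those outputs. A *predictor* is an estimator with outputs in $\mathcal S$.

**Theorem 3.** *For every $a\ge2$ and $\epsilon\in(0,1)$ there are constants $\kappa$ and $N_0$ with the following property. For $N\ge N_0$, any $k$, and any set of at most $N$ strings in $\mathcal S^k$, some predictor with at most $\kappa N/\log N$ states makes at most $\epsilon k+5\log N$ errors on each string of the set.*

The proof is in Appendix A. The predictor cannot keep all strings apart at once, so it narrows down the candidates only occasionally. It then forgets what it has learned, moving to a state shared with other strings that are about to continue in the same way.

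The last result describes the transition for the i.i.d. code indexed by $(m_p,m_s)$, with a fixed non-confidential rate above $H(S)$.

**Theorem 4.** *Suppose that $w\to\infty$, $\log w=o(k)$ and $w\log w/N\to c\in(0,\infty)$. Then, with the expectation taken over the i.i.d. codebook,*
$$\mathbb E[D_w]\to D_S\big((a-1)c\big).$$

*Proof of Theorems 2 and 4.* By Lemma 2, the i.i.d. code has $\mathbb E[D_w]=\Gamma+o(1)$, where
$$\Gamma=\mathbb E\min_{\pi\in\Pi_{k,w}}\frac1N\sum_{i=1}^Nd\big(S^k(i),\pi(S^k(i))\big)$$
and the strings $S^k(i)$ are independent with law $P_S^k$.

We bound $\Gamma$ as in the converse for source coding with feedforward [16]. Let $\pi^*$ be the minimizer, with outputs $T_j(i)$, and order the $Nk$ symbols lexicographically in $(i,j)$. Each symbol is independent of its predecessors, and $T_j(i)$ is a function of $\pi^*$ and those predecessors. Hence
$$\log|\Pi_{k,w}|\ge I\big(S^k(1),\dots,S^k(N);\pi^*\big)\ge\sum_{i,j}I\big(S_j(i);T_j(i)\big).$$
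Lemma 1 and the convexity of $D_S$ give, for all $k,N,w$,
$$\Gamma\ge D_S\!\left(\frac{(a-1)w\log w+w\log(2e|\mathcal T|)}N\right).\tag{4}$$
This is the lower bound in Theorem 4. The matching attack is in Appendix C.

If $N/(w\log w)\to\infty$, the right side of (4) tends to $\Delta$. Selecting a codebook as in Section III-C proves sufficiency in Theorem 2. Necessity is proved in Appendix B.

Finally, suppose that $N/(w\log w)\to0$, and fix $\epsilon$. For large $k$, the number $N'=\lfloor w\log w/(2\kappa)\rfloor$ satisfies $N'\ge N$ and $\kappa N'/\log N'\le w$. Eve applies Theorem 3, with parameter $N'$, to the decoder outputs consistent with $M_p$. She plays a best response to each predicted symbol. Since $\log N'=o(k)$, her distortion is at most $D_{\min}+\epsilon+o(1)$. ∎

### Example: binary symmetric broadcast channel and Hamming distortion

Let $S\sim\mathrm{Bern}(p)$ with $0<p\le1/2$, and let Bob's and Eve's crossover probabilities be $p_1<p_2<1/2$. The channel is degraded, and the uniform input attains both its capacity and its secrecy capacity. Thus $R_e(R)=h(p_2)-h(p_1)$ at every reliable rate.

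Below this memory rate, distortion $p$ is achievable. Above it, Theorem 1(b), the inequality $\min(q,1-q)\le h(q)/2$ and the equivocation bound of [4] show that every reliable code sequence has
$$\limsup D_w\le\limsup\frac{H(S^k|Z^n)}{2k}\le\frac{h(p_2)-h(p_1)}{2R}.\tag{5}$$

## IV. MMF Main Results

**Theorem 5.** *For the channel of Section II-C and $0<R<M\log(1+\mathrm{SNR})/H(S)$, both parts of Theorem 1 hold with $R_e(R)$ replaced by*
$$\mu^*=\sum_{j=1}^M\left[\log\frac{1+\mathrm{SNR}}{1+\mathrm{SNR}^e\bar\phi_j}\right]^+.$$

The threshold is positive exactly when $\min_j\bar\phi_j<\mathrm{SNR}/\mathrm{SNR}^e$, which is the hypothesis of [1, Theorem 7]. It does not shrink as the rate approaches capacity.

*Proof.* Use $\Psi^eX$ as the input and let Bob rotate his output. Both channels become diagonal, and (1) is preserved.

For (a), take $W=X$ Gaussian with covariance $(1-\eta)I$. Let $V$ consist of the coordinates with $\mathrm{SNR}^e\bar\phi_j\ge\mathrm{SNR}$. As $\eta\to0$,
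$$I(W;Y)\to M\log(1+\mathrm{SNR}),\qquad I(W;Y|V)-I(W;Z|V)\to\mu^*.$$
The proof in Section III-C applies with densities. The channel codebook can also be chosen so that a vanishing fraction of its words violate (1). Replacing these words by zero changes the joint law by $o(1)$ in total variation.

For (b), note that each mode has average power at most one. The converse for parallel Gaussian wiretap channels [17] then gives
$$I(S^k;Y^n)-I(S^k;Z^n)\le n\mu^*\tag{6}$$
for every law of $(S^k,X^n)$ satisfying (1). Fix $\mu^*<\rho<\rho'<\mu$. Put $\imath=-\log P(S^k|Z^n)$, and let $\mathcal A$ be the event $\mathbb E[\imath|S^k,X^n]>n\rho$. Conditioning on $\mathcal A$ preserves (1). As before, (2), (6) and Fano's inequality force $\mathbb P[\mathcal A]\to0$.

Scale Eve's observation so that its noise $\zeta$ is a standard Gaussian vector in $\mathbb R^{2Mn}$. Then
$$\nabla_z\ln P(s^k|z)=\mathbb E[\zeta|z]-\mathbb E[\zeta|z,s^k],$$
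and this vector has mean square at most $2Mn$. The Gaussian Poincaré inequality, $\mathrm{Var}\,f(\zeta)\le\mathbb E\|\nabla f(\zeta)\|^2$, gives $\mathbb E\,\mathrm{Var}(\imath|S^k,X^n)=O(n)$. Hence $\mathbb P[\imath>n\rho']\to0$. The sequences with posterior probability at least $2^{-n\rho'}$ form the list required in Section III-A. ∎

## V. Numerical Results

The binary example in [1] has $p=0.3$, $p_1=0.1$ and $p_2=0.2$, so $R_0\approx0.603$. The memory threshold is about $0.253$ bits per channel use. At $R=0.6$, distortion $0.3$ can be forced below the threshold. By (5), no code forces more than $0.211$ above it.

The fiber example in [1] has four modes, $\mathrm{SNR}=20$ dB, $\mathrm{SNR}^e=10$ dB and $\sum_j\bar\phi_j=4$. Jensen's inequality gives $\mu^*\ge4\log(101/11)\approx12.8$ bits per channel use for every known loss profile. Bob's capacity is about $26.6$ bits per channel use.

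For a $\mathrm{Bern}(1/2)$ source and Hamming distortion, Theorem 4 gives the following limits.

| $w\log w/N$ | $1/4$ | $1/2$ | $1$ |
|---|---|---|---|
| Eve's distortion | $0.21$ | $0.11$ | $0$ |

In each column $w/N\to0$, so Eve cannot store the confidential message.

## VI. Conclusion

The maximum-distortion guarantee of [1] survives causal disclosure until Eve's memory reaches the equivocation rate. Beyond that point, limiting her memory gives no benefit. For a subexponential, growing number of states, the critical length of a perfectly protected confidential message is $\log w+\log\log w$ bits.

Theorem 1 makes no claim at $\mu=R_e(R)$. Theorem 4 concerns the i.i.d. code, and we have not shown that this code is optimal when $N$ is proportional to $w\log w$. Finally, our codes are not explicit, and Bob is not subject to Eve's memory limit. Efficient codes that reach the threshold would be of interest.

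## Appendix A: Proof of Theorem 3

Let $\eta=\epsilon/5$ and
$$L=\Big\lfloor\frac{\log N}{4\log a}\Big\rfloor,\qquad \ell=\lfloor\eta L\rfloor,\qquad B=2^\ell,\qquad \ell_i=\Big\lceil\frac{\ell}{(i+1)^2}\Big\rceil,\qquad \tau=\Big\lceil\frac{\log N}\eta\Big\rceil.$$
Both $a^L$ and $B$ are at most $N^{1/4}$, and $\tau/L=O(1)$.

Divide time into epochs of length $\tau$, and reset the predictor at the start of each. It suffices to make at most $5\log N$ errors per epoch. Index the strings by $[1:N]$, with repetitions if necessary, and extend them arbitrarily to the right.

**Construction.** The states at each time form a partition of $[1:N]$. A state predicts the most common next symbol among its members. That symbol position splits the state into *pieces*, one for each value that occurs. Each piece will lie within a single state at the next time, which defines the transitions.

Some pieces are declared *free*. At the start of the epoch, $[1:N]$ is a single free piece. A free piece $F$ has *level* $i=\lceil\log|F|\rceil$. It also has a *label* in $\mathcal S^L$, built by repeatedly taking the most common next symbol among the members that agree with the label so far. The label has two properties.

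- (P1) Some member of $F$ continues with the whole label.
- (P2) If more than half of $F$ continues with a word of length at most $L$, that word is a prefix of the label.

At each time, pack the free pieces into *batches* of $B$ pieces having the same level and label. Fewer than $B$ pieces are left over for each level and label. Each leftover piece becomes a state, and its own pieces are free at the next time.

For a batch of level $i$, draw $b$ uniformly from $[1:\ell_i]$. Partition the batch uniformly at random into groups of $2^b$ pieces. The union of each group becomes a state. A piece descending from this state after $u\ge1$ steps is kept as a state of its own if its size exceeds
$$2^{i-1}\quad\text{when }u<L,\qquad\qquad 2^i\quad\text{when }u\ge L.$$
The first time this condition fails, the piece becomes free and is no longer attributed to the batch.

**Errors.** Fix an index. The levels of its successive free pieces never increase. Two batches of the same level that contain it are formed at least $L$ steps apart. So, apart from its last batch at each level, it joins at most $\tau/L$ batches in the epoch.

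Consider the logarithm of the size of the state containing the index. It starts at $\log N$ and falls by at least one at each error. It increases only when the index joins a batch, and then by at most $\ell_i+1$. For large $N$, the number of errors is therefore at most
$$\log N+\sum_{i=0}^{\lceil\log N\rceil}(\ell_i+1)+\frac\tau L(\ell+1)\le4\log N+2\ell+O(1)\le5\log N.$$
This bound holds for every outcome of the random choices.

**States.** Leftover pieces account for at most $(\log N+2)\sqrt N$ states at any time.

Consider a batch of level $i$ containing $z$ indices. Let $Y$ be the number of its states $u\ge0$ steps after it is formed. Each has size greater than $2^{i-1}$, and $z\le2^iB$, so $Y\le2B$.

Each of these states meets at least two of the batch's original pieces. For $u\ge L$, this follows from its size. For $u<L$, a state inside a single original piece would contain more than half of that piece. By (P2), it would have followed the label. By (P1), it would then meet every piece of its group, a contradiction.

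For $v\in\mathcal S^u$, suppose that $z_v$ indices of the batch continue with $v$. Let $Y_v$ count the corresponding states, and let $G=B/2^b$ be the number of groups. There is at most one such state per group. Two given pieces share a group with probability at most $1/G$. Thus
$$\mathbb E[Y_v\mid b]\le\min\Big\{G,\ \frac{z_v^2}G,\ 2^{1-i}z_v\Big\}\le\big(2^{1-i}z_v\big)^{1/2}\min\Big\{G,\frac{z_v^2}G\Big\}^{1/2}.$$
Summing the right side over all powers of two $G$ gives at most $10\cdot2^{-i/2}z_v$. Consequently, given all earlier random choices,
$$\mathbb E[Y\mid\text{past}]\le10\cdot2^{-i/2}(i+1)^2\,z/\ell.$$

The batches of any one level have total size at most $N(\tau/L+1)$. At a fixed time, these conditional means therefore sum, over all batches, to at most $\Omega=\kappa_1N/\log N$. Here $\kappa_1$ depends only on $a$ and $\epsilon$.

Reveal the random choices one batch at a time, and use $e^y\le1+(e-1)y$ for $y\in[0,1]$. This gives
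$$\mathbb E\exp\Big(\frac{\sum Y}{2B}\Big)\le\exp\Big(\frac{(e-1)\Omega}{2B}\Big),\qquad\text{so}\qquad\mathbb P\Big[\sum Y>2\Omega\Big]\le\exp\Big(-\frac{(3-e)\Omega}{2B}\Big).$$
For large $N$ the last bound is below $1/\tau$. Some outcome therefore has at most $2\Omega+(\log N+2)\sqrt N$ states at every time of the epoch. ∎

## Appendix B: Necessity in Theorem 2

Suppose that $N\le Cw\log w$ along a subsequence. Eve will predict well on a fixed fraction of the source sequences and limit her loss on the rest.

Let $\gamma=(\Delta-D_{\min})/2$, and take $\kappa$ from Theorem 3 with $\epsilon=\gamma/2$. For a constant $m$ chosen below, put
$$w'=\lfloor w/m^{a^2}\rfloor,\qquad N'=\lfloor w'\log w'/(2\kappa)\rfloor.$$
Let $\mathcal G$ be the event that $S^k$ is among the $N'$ most probable strings given $M_p$. By reliability, the $N$ most probable strings carry probability $1-o(1)$ on average. Hence, for large $k$,
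$$\mathbb P[\mathcal G]\ge(1-o(1))\min\{1,N'/N\}\ge\delta_0m^{-a^2},$$
where $\delta_0>0$ does not depend on $m$.

Theorem 3 gives a $w'$-state predictor $\tilde S_j$ for these $N'$ strings. Let $t^*$ attain $\Delta$, let $t(s)$ minimize $d(s,\cdot)$, and define
$$e_j=d(S_j,t^*)-d(S_j,t(\tilde S_j))\in[-1,1].$$
Since $\mathbb P[\mathcal G]$ is bounded below, the type of $S^k$ still converges to $P_S$ given $\mathcal G$. The time average of $\mathbb E[e_j|\mathcal G]$ is thus at least $2\gamma-\epsilon-o(1)$, which eventually exceeds $\gamma$.

Divide time into blocks of length $m$, playing $t^*$ in a final incomplete block. Put $\lambda=\gamma/2$. Numbering positions within a block, let
$$F_0=1,\qquad F_i=(1+\lambda^2)^{-i}\exp\big(\lambda(e_1+\dots+e_i)\big).$$
At position $i$, Eve plays $t(\tilde S_i)$ with probability $\exp(-\lambda m)F_{i-1}\le1$, and $t^*$ otherwise. The value $F_{i-1}$ is determined by the counts of the pairs $(S_j,\tilde S_j)$ seen in the block. These counts take at most $m^{a^2}$ values, so $w$ states suffice.

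The inequality $\exp(\lambda e_i)\le1+\lambda e_i+\lambda^2$ gives $F_i-F_{i-1}\le\lambda e_iF_{i-1}/(1+\lambda^2)$. Eve's expected saving in a block, relative to always playing $t^*$, is therefore
$$\exp(-\lambda m)\,\mathbb E\sum_{i=1}^me_iF_{i-1}\ge\exp(-\lambda m)\,\frac{1+\lambda^2}\lambda\,\big(\mathbb EF_m-1\big).$$
By Jensen's inequality on $\mathcal G$, the average of $\mathbb EF_m$ over the blocks is at least
$$\delta_0m^{-a^2}\exp(\lambda\gamma m-\lambda^2m)=\delta_0m^{-a^2}\exp(\gamma^2m/4).$$
Choose $m$ so that this is at least 2. Then $D_w\le\Delta-\exp(-\lambda m)/m+o(1)$ along the subsequence. ∎

## Appendix C: The Attack in Theorem 4

The hypotheses imply $N\to\infty$, $\log N=o(k)$ and $w=(c+o(1))N/\log N$. To match (4), nearly every state must have $a$ useful outgoing transitions. The following lemma arranges this even for a nonuniform source. A tree is *complete* if each internal node has all $a$ children, and nodes are identified with words.

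**Lemma 3.** *There are an integer $B=N^{o(1)}$ and a forest of complete trees with $o(B/\log N)$ roots, depth $o(\log N)$, at most $(1+o(1))B/(a-1)$ internal nodes and at most $(1+o(1))B$ leaves, with the following property.*

*Given $B$ independent source strings, all but an expected $o(B)$ can be assigned to distinct leaves, each leaf being a prefix of its string. The assignment reads each string only up to a randomized stopping time. For an assigned string, that time is the depth of its leaf.*

*Proof.* Let $J=\lceil2^{\sqrt{\log N}}\rceil$, $G=\lfloor J/\log^2N\rfloor$ and $\Lambda=(a-1)\log J/H(S)$. For $i\in[1:G]$, the internal nodes of tree $i$ are the words $v$ with $P(v)\ge i/J$. The depth is $O(\log J)$.

A word $v$ is internal in $\min\{G,\lfloor JP(v)\rfloor\}$ trees. Let $\nu=\min\{j:P(S^j)<1/J\}$. By Wald's identity, the number of internal nodes is at most
$$J\sum_{v:\,P(v)\ge1/J}P(v)=J\,\mathbb E\nu\le(1+o(1))\frac{J\Lambda}{a-1}.$$
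The number of leaves equals $G$ plus $a-1$ times the number of internal nodes.

Fix a small $\eta>0$, and set $B=\lfloor(1-\eta)(1-2\eta)J\Lambda\rfloor$. Call $v$ *usable* if $J^{\eta-1}\le P(v)\le G/J$. If $v$ is usable, then $vs$ is a leaf in at least $JP(v)(1-P_S(s))-1$ trees.

Read each string from the left. When a usable prefix is followed by $s$, add
$$\frac{1/P_S(s)-1}{(1-2\eta)\Lambda}$$
to a running total. Stop when the total exceeds an independent uniform variable on $[0,1]$. If the usable prefixes run out first, leave the string unassigned.

The usable prefixes are consecutive and start at depth $O(\log\log N)$. By the law of large numbers, there are $(1-\eta+o(1))\log J/H(S)$ of them with probability tending to one. Since $\mathbb E[1/P_S(S)-1]=a-1$, the full total converges in probability to $(1-\eta)/(1-2\eta)>1$. So a string stops with probability $1-o(1)$.

The probability of stopping at $vs$ is at most $P(v)(1-P_S(s))/((1-2\eta)\Lambda)$. Given that one string stops there, the number of others that do is binomial, with mean at most $(1-\eta)JP(v)(1-P_S(s))$. Moreover, $JP(v)(1-P_S(s))\ge J^\eta p_{\min}\to\infty$. By Chebyshev's inequality, there are enough leaves $vs$ for all these strings with probability $1-o(1)$, uniformly in $vs$. Assign them in that case. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

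Fix $0<\rho<\rho'<(a-1)c$ and $L=\lfloor\log N/\rho'\rfloor$. By the rate-distortion theorem, there is a code of length $L$ with at most $N^{\rho/\rho'}$ reproduction words and expected distortion at most $D_S(\rho)+o(1)$.

Fix large integers $K$ and $A$, and put $r=N/(KL)$. We build the estimator on one epoch, knowing the $N$ strings. The epoch consists of a start-up phase and $A$ rounds. To *drop* a string means to disregard its later path and charge it distortion one for the epoch. Unspecified outputs and transitions are arbitrary.

**Start-up.** The estimator reads $O(\log\log N)$ symbols, enough for every word of that length to have probability at most $(KL)^{-2}$. It maps the word to a delay in $[1:KL]$, each delay having probability at most $(1+o(1))/(KL)$. It then waits for that delay. These steps use $(\log N)^{O(1)}$ states.

Next it follows the tree whose internal nodes are the words with $P(v)\ge1/(r\sqrt K)$. This tree has at most $r\sqrt K/p_{\min}$ leaves, and fewer internal nodes. A string *arrives* when it reaches a leaf. Drop it if another string reaches the same leaf at the same time. This has probability at most $(1+o(1))/\sqrt K$. Every remaining string arrives through a transition of its own.

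All arrivals occur by time $(K+C)L$, where the integer $C$ depends only on $P_S$ and $\rho'$. The number of strings reaching a leaf at a given time is binomial, with mean at most $(1+o(1))r$. By Chebyshev's inequality and a union bound, these numbers are all at most $(1+o(1))r$ with probability $1-o(1)$. If this event fails, drop all strings.

**A round.** Sort the strings that arrived in the preceding phase by their arrival time and by the reproduction word of their next $L$ symbols. Pack each class into batches of $B$ strings, with $B$ from Lemma 3. Drop the leftovers, which number at most $O(\log N)N^{\rho/\rho'}B=o(N)$.

Give each batch a copy of the forest. In front of each root, place a chain of $L$ states that ignores its input and outputs the batch's reproduction word. Apply Lemma 3 to the portions of the strings that follow these $L$ symbols, and drop the unassigned strings.

Direct the arrival transition of each remaining string to the chain in front of its assigned tree. The string passes along the chain, descends the tree and reaches its own leaf. It has then arrived for the next round, again through a transition of its own.

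Each string has been examined only up to a stopping time. The unread portions are therefore independent source strings, given the construction so far. This justifies the use of Lemma 3 and of the rate-distortion code in every round.

**States.** Suppose that at most $r'$ strings enter a round at any one time. Then at most $r'/B$ batches start at any one time. Summing over starting times, the round uses at most $(1+o(1))r'/(a-1)$ internal forest nodes at any time. It produces at most $(1+o(1))r'$ arrivals at any time. Since $A$ is fixed, we may take $r'=(1+o(1))r$ in all rounds.

The forest nodes of round $g$ occur between times $gL$ and $(g+K+C)L+o(L)$. At most $K+C+2$ rounds therefore have forest nodes at any one time. The chains use at most $A(N/B)\cdot o(B/\log N)=o(N/\log N)$ states at a time. In total, the number of states is at most
$$\frac NL\left[\frac{K+C+2}{K(a-1)}+\frac1{p_{\min}\sqrt K}+o(1)\right].$$
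Since $N/L=(\rho'+o(1))N/\log N$ and $\rho'<(a-1)c$, this is eventually below $w$ if $K$ is large enough.

**Distortion.** Take the epoch length to be $(A+K+C+1)L$. A string that is never dropped spends $AL$ steps on chains. The expected distortion over the epoch is thus at most
$$D_S(\rho)+\frac{K+C+1}A+\frac1{\sqrt K}+o(1).$$
Repeat the construction in each epoch. The final incomplete epoch is negligible, because $L=o(k)$. Letting $A\to\infty$, then $K\to\infty$, and finally $\rho\uparrow(a-1)c$ gives $\limsup\Gamma\le D_S((a-1)c)$. ∎
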